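# Volumes of Single Linkage Fibers and the Typical Metric under Maximum Entropy Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood methods for single linkage hierarchical clustering (SLHC) integrate over all metrics that share a dendrogram. Zhu, Guralnik, Wang, Li and Moran motivated this by maximum entropy priors on the metric cone, whose energy is the weight of a minimum spanning tree (MST) after an increasing transformation of the distances. We ask what a metric drawn from such a prior looks like, and find the same answer for every transformation. On $n$ points, the MST has $(1+o(1))\sqrt{n/2}$ hubs, almost all carrying $(1+o(1))\sqrt{2n}$ leaves. Almost every merge adds a single point to a cluster, at almost the same height, and deleting $O(\sqrt n\log n)$ points nearly doubles that height. The proof rests on sharp volume bounds for the fibers of SLHC. In particular, the metrics whose dendrogram has height at most $1$ have volume
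$$2^{\binom n2}\exp\Big(-\tfrac1{\sqrt2}\,n^{3/2}\log n+O(n^{3/2})\Big).$$

**AMS Subject Classification:** 62H30; 60C05; 52A38; 05C05

## 1. Introduction

Hierarchical clustering turns a table of pairwise distances into a nested family of partitions, and is a routine tool in phylogenetics, gene expression analysis and network design. Among the available methods, single linkage (SLHC) has the most developed theory. It can be read off a minimum spanning tree (MST) [3], and it is stable and has an axiomatic characterization [4]. Its best known drawback is *chaining*, the tendency of clusters to grow one point at a time.

Zhu, Guralnik, Wang, Li and Moran [1] treated the dendrogram as a parameter to be estimated from noisy distances. The true metric is then a nuisance parameter ranging over a fiber of the single linkage map. They decomposed this fiber into polytopes indexed by spanning trees, and observed that the volumes of these polytopes are very hard to compute. To justify the uniform distribution on a fiber, they introduced the maximum entropy densities
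$$p_g(d)\propto\exp\Big(-\mu\sum_{e\in \mathrm{MST}(d)}g(d_e)\Big)\tag{1}$$
on the metric cone, where $g$ is any strictly increasing function. Their companion paper [2] works with the set $\Theta$ of metrics whose dendrogram has height at most $1$.

The densities (1) were proposed as least biased choices, so it is natural to ask which metrics they actually favor. We show that they all favor one particular structure, whatever $g$ and $\mu$ may be. About $\sqrt{n/2}$ points become hubs, and almost every other point is a leaf attached to one of them. The dendrogram is almost entirely chained, and its height is set by a vanishing fraction of the points. Along the way we obtain the first two terms of $\log\mathrm{Vol}\,\Theta$.

The closest earlier work is that of Kozma, Meyerovitch, Peled and Samotij [5] on the polytope $\mathcal M$ of $n$-point metrics of diameter at most $2$. They proved that
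$$(1/6+o(1))\,n^{3/2}\le\log\mathrm{Vol}\,\mathcal M\le O(n^{3/2}),\tag{2}$$
and that a typical member of $\mathcal M$ has no distance much below $1$. Integer-valued versions are studied in [6, 7], and a normalization by triangle perimeters in [8]. For average linkage, volumes of the regions producing a given tree were computed numerically for small $n$ in [9]. We know of no earlier asymptotic results on the fibers of SLHC or on the densities (1). Unlike $\mathcal M$, these objects are assembled from $n^{n-2}$ competing convex pieces, and the main task is to find which pieces dominate.

Section 2 fixes notation and gives first bounds on the volume of a piece. Section 3 finds the extremal pieces. Section 4 contains the main result, Theorem 4.2, and its consequences, and Section 5 lists open questions. The longer proofs are in the appendices.

## 2. Preliminaries

Throughout, $n$ is larger than a suitable absolute constant. The letters $c$ and $K$ denote positive absolute constants that may change from line to line. All constants in $O(\cdot)$ are absolute, and logarithms are natural. We put
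$$\Lambda:=\tfrac1{\sqrt2}\,n^{3/2}\log n .$$

### 2.1. Single Linkage and its Fibers

#### 2.1.1. Weighted spanning trees

Let $\mathfrak{Met}\subset\mathbb R^{\binom n2}$ be the cone of metrics on $n$ labelled points. We write $T^w$ for a spanning tree $T$ with positive edge weights $w$. For points $x,y$, let $\alpha(T^w)_{xy}$ and $\omega(T^w)_{xy}$ be the maximum and the sum of the weights on the path from $x$ to $y$.

A tree $T$ is an MST of a metric $d$ if and only if $d\ge\alpha(T^d)$, and then the single linkage ultra-metric is $\mathfrak{sl}(d)=\alpha(T^d)$ [1, Appendix A]. The weights of $T^d$ are the *merge heights* of the dendrogram. Almost every metric has a unique MST.

We write $\bar h$ for the median weight of $T^w$ (the $\lceil (n-1)/2\rceil$-th smallest), and $I$ for the number of internal vertices. For a leaf $x$, we denote its neighbor by $x^*$ and the weight of its edge by $w_x$.

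#### 2.1.2. Fibers

The set
$$C(T^w):=\{d\in\mathfrak{Met}\mid d=w\text{ on }T,\ d\ge\alpha(T^w)\}$$
is a compact convex polytope, and its points satisfy $d\le\omega(T^w)$. The fiber $\mathfrak{sl}^{-1}(u)\subset\mathfrak{Met}$ is the union of the $C(T^u)$ over the MSTs of $u$ [1, Section 2.2]. We measure these sets by $\binom{n-1}2$-dimensional volume, for which the overlaps are null. Define
$$\Pi(w):=\prod_{\{e,f\}}2\sqrt{w_ew_f},\qquad S(w):=\sum_{\{e,f\}}\Big|\log\frac{w_e}{w_f}\Big|,$$
where $\{e,f\}$ runs over pairs of distinct edges of $T$. Thus $\prod_{\{e,f\}}2\min(w_e,w_f)=\Pi(w)\,\mathrm e^{-S(w)/2}$. The *deficit* of $T^w$ is
$$\Delta(T^w):=\log\frac{\Pi(w)}{\mathrm{Vol}\,C(T^w)} .$$
It does not change when $w$ is rescaled.

### 2.2. First Volume Bounds

#### 2.2.1. Chords

A *chord* is a pair of points that is not an edge of $T$. We identify a chord $p$ with its path in $T$, which has $|p|\ge2$ edges. Sending $p$ to its two end edges $e,f$ is a bijection onto the pairs of distinct edges. Put $r_p:=2\sqrt{w_ew_f}$, so that $\Pi(w)=\prod_pr_p$.

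If $|p|\ge3$, let $q$ and $q'$ be the chords obtained by removing $e$ and $f$, respectively. Every $d\in C(T^w)$ satisfies $d_p\in J_p$, where
$$J_p:=\begin{cases}[\max(w_e,w_f),\,w_e+w_f],&|p|=2,\\ [d_q-w_e,\,d_q+w_e]\cap[d_{q'}-w_f,\,d_{q'}+w_f],&|p|\ge3.\end{cases}$$
The interval $J_p$ depends only on coordinates of shorter chords. Put $\rho_p:=|J_p|/r_p$.

**Lemma 2.1.** *Let $p$ be a chord with end edges $e,f$.*

*(a) We have $\rho_p\le\exp(-\frac12|\log(w_e/w_f)|)$. If $|p|=2$, then also $\rho_p\le\frac12$.*

*(b) If $|p|\ge3$ and $w_e/w_f\in[\frac14,4]$, then $\rho_p\le\exp\big(-2|d_q-d_{q'}|/(3r_p)\big)$.*

*(c) If a set $\mathcal P$ of chords contains all sub-chords of its members, then the projection of $C(T^w)$ to the coordinates in $\mathcal P$ has volume at most $\prod_{p\in\mathcal P}r_p$.*

**Lemma 2.2.** *Every weighted spanning tree satisfies*
$$\Delta\ge\frac{S(w)}2\ge\frac{n-1}8\sum_{e\in T}\Big|\log\frac{w_e}{\bar h}\Big|,\qquad \Delta\ge(\log2)\sum_v\binom{\deg v}2,\qquad \Delta\ge cn(I-2).$$

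Both lemmas are proved in Appendix A.

#### 2.2.2. Distances between leaves

We use the following case of the uniform cover inequality [10]. Let $B$ be a compact convex set whose coordinates are indexed by the edges of a graph, and let $B_z$ be its projection to the edges at the vertex $z$. Then $(\mathrm{Vol}\,B)^2\le\prod_z\mathrm{Vol}\,B_z$. Its entropy form, Shearer's inequality, was applied to metrics in [5].

Let $G$ be a set of pairs of leaves, and let $B$ be a section of $C(T^w)$ obtained by fixing all coordinates outside $G$. By the triangle inequality, $B_z$ lies in the box $\prod_{x:\,xz\in G}[d_{x^*z}-w_x,\,d_{x^*z}+w_x]$. If it fills a fraction $\theta_z$ of this box, then
$$\mathrm{Vol}\,B\le\prod_{p\in G}r_p\cdot\prod_z\theta_z^{1/2}.\tag{3}$$

## 3. Volumes of the Fibers

### 3.1. Trees with Two Levels

By Lemma 2.2, both the star and the path have deficit at least $cn^2$. An intermediate shape does much better. Let $T_*$ consist of a center, $k=\lceil\sqrt{n/2}\,\rceil$ neighbors of the center, and $n-1-k$ leaves shared as evenly as possible among those neighbors.

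**Proposition 3.1.** *If the edges at the center carry the $k$ largest weights, then*
$$\Delta(T_*^w)\le\tfrac12S(w)+\Lambda+Kn^{3/2}.$$

*Proof.* Let $s_p$ be the smaller weight of the two end edges of a chord $p$. Write $d=\omega-\delta$, where $\omega=\omega(T_*^w)$ and $\delta$ vanishes on $T_*$. For distinct $x,y,z$, let $v$ be the vertex common to the three paths between them. The inequality $d_{xz}\le d_{xy}+d_{yz}$ reads
$$\delta_{xy}+\delta_{yz}-\delta_{xz}\le2\omega_{vy}.\tag{4}$$
We exhibit two subsets of $C(T_*^w)$.

The set $Q$ is given by $\delta_p\in[0,2s_p]$ when $|p|=4$, and $\delta_p=0$ otherwise. If $\delta_{xy}$ or $\delta_{yz}$ is nonzero, then $y$ is a leaf, each of them is at most $2w_y$, and $\omega_{vy}\ge w_y$. If both are nonzero, the path from $y$ to $v$ contains the center, so $\omega_{vy}\ge2w_y$. This proves (4). When $|p|=4$, the value $d_p$ is at least the sum of the two middle weights, so $d\ge\alpha(T_*^w)$.

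The set $Q'$ is given by $\delta_p=\sum_{q\subseteq p}t_q$, summed over the sub-chords of $p$ including $p$ itself, with free parameters $t_q\in[0,s_q/3]$. On the left of (4), the chords contained in the path from $x$ to $v$ or from $v$ to $z$ cancel. Every remaining positive term belongs to a chord with an end edge between $v$ and $y$. Within a path of at most four edges, a given edge is an end edge of at most three chords. This proves (4). Charging each sub-chord of $p$ to an end edge other than a fixed heaviest edge of $p$ shows in the same way that $d_p\ge\alpha(T_*^w)_p$.

By convexity, $C(T_*^w)$ contains $(1-\eta)Q+\eta Q'$ with $\eta=n^{-1/2}$. Since $t\mapsto\delta$ is unitriangular, the projection of this set to the chords with $|p|<4$ has volume $\prod_{|p|<4}\eta s_p/3$. Over each point of the projection, the set contains a box with sides $2(1-\eta)s_p$, $|p|=4$.

A chord with $|p|<4$ either has an internal endpoint or joins two leaves with a common neighbor. The number of such chords is therefore at most
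$$kn+\frac{n^2}{2k}+O(n)=\sqrt2\,n^{3/2}+O(n).\tag{5}$$
Hence $\mathrm{Vol}\,C(T_*^w)\ge(1-\eta)^{n^2/2}(\eta/6)^{\sqrt2n^{3/2}+O(n)}\prod_p2s_p$, which is the claim. ∎

### 3.2. Arbitrary Trees

The value of $k$ was chosen to balance the two terms in (5). We now show that no weighted tree does appreciably better, and that any tree doing as well has nearly the same shape.

Call a leaf $x$ *regular* if $w_x/\bar h\in[\frac12,2]$. Let $m_a$ be the number of regular leaves adjacent to a vertex $a$, and call $a$ a *hub* if $m_a\ge\sqrt n/\log^3n$. Define
$$\chi(m):=n-\sqrt{2n}\,m+\int_0^m\min(s,2\sqrt n)\,ds .$$
This function is convex, and equals $\frac12(m-\sqrt{2n})^2$ for $m\le2\sqrt n$. Consequently
$$\chi(m)\ge c\min\big\{(m-\sqrt{2n})^2,\ \sqrt n\,|m-\sqrt{2n}|\big\}.\tag{6}$$

**Proposition 3.2.** *Suppose that $\Delta(T^w)\le n^{3/2}\log n$. Then, with sums taken over the hubs, $\sum_am_a\ge n-Kn/\log^2n$ and*
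$$\Delta(T^w)\ge\Lambda+\frac{\log n}5\sum_a\chi(m_a)-Kn^{3/2}.$$

The proof occupies Appendix B. In particular, $\Delta\ge\Lambda-Kn^{3/2}$ for every weighted tree.

**Theorem 3.3.** *Let $h$ be a list of $n-1$ positive numbers. Every ultra-metric $u$ with merge heights $h$ satisfies*
$$\mathrm{Vol}\,\mathfrak{sl}^{-1}(u)\le\Pi(h)\exp\big(-\max\{\Lambda,\tfrac12S(h)\}+Kn^{3/2}\big),$$
*and some such $u$ satisfies*
$$\mathrm{Vol}\,\mathfrak{sl}^{-1}(u)\ge\Pi(h)\exp\big(-\Lambda-\tfrac12S(h)-Kn^{3/2}\big).$$
*In particular, the fiber over $u\equiv1$ has volume $2^{\binom n2}\exp(-\Lambda+O(n^{3/2}))$.*

*Proof.* For the upper bound, apply Lemma 2.2 and Proposition 3.2 to each of the at most $n^{n-2}$ pieces of the fiber. For the lower bound, place the heights on $T_*$ as in Proposition 3.1 and take $u=\alpha(T_*^h)$. ∎

## 4. Typical Metrics under Maximum Entropy Priors

### 4.1. From Fibers to Priors

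Let $\phi:(0,\infty)\to[0,\infty)$ be any measurable function, possibly depending on $n$, for which
$$Z:=\int_{\mathfrak{Met}}\prod_{e\in\mathrm{MST}(d)}\phi(d_e)\,\mathrm dd\in(0,\infty).$$
Let $\Pr_\phi$ be the corresponding probability measure. The choice $\phi=\mathrm e^{-\mu g}$ gives every normalizable density of the form (1). Put
$$\nu(dt):=\phi(t)\,t^{(n-2)/2}dt,\qquad \nu_j:=\nu\big([\mathrm e^{j/n},\mathrm e^{(j+1)/n})\big),\qquad Y:=\sum_{j\in\mathbb Z}\nu_j^{\,n-1}.$$

**Lemma 4.1.** *We have $Z=2^{\binom n2}\,Y\exp(-\Lambda+O(n^{3/2}))$. If a Borel set $A\subseteq\mathfrak{Met}$ satisfies $\mathrm{Vol}(A\cap C(T^w))\le\Pi(w)\,\mathrm e^{-\lambda}$ for all $T^w$, then*
$$\Pr\nolimits_\phi(A)\le\exp\big(\Lambda+Kn^{3/2}-(1-2/n)\lambda\big).\tag{7}$$

*Proof.* Since $\Pi(w)=2^{\binom{n-1}2}\prod_ew_e^{(n-2)/2}$, Fubini's theorem gives
$$Z\,\Pr\nolimits_\phi(A)=2^{\binom{n-1}2}\sum_T\int\frac{\mathrm{Vol}(A\cap C(T^w))}{\Pi(w)}\,\nu^{\otimes(n-1)}(dw).\tag{8}$$
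Call the intervals defining the $\nu_j$ *bins*. To bound $Z$ from below, keep only $T_*$ and the weights that lie in a single bin and are ordered as in Proposition 3.1. These weights have $S(w)\le n$ and total mass at least $Y/(n-1)!$. This gives the lower bound on $Z$, and shows that $Y<\infty$.

The integrand in (8) is at most $\min(\mathrm e^{-\lambda},\mathrm e^{-S/2})\le \mathrm e^{-(1-2/n)\lambda}\mathrm e^{-S/n}$. If each $w_e$ lies in bin $j_e$, then $S(w)\ge\sum_{f\ne e}(|j_f-j_e|-1)/n$ for every $e$. Also $\prod_e\nu_{j_e}\le\frac1{n-1}\sum_e\nu_{j_e}^{\,n-1}$. Summing over the bins,
$$\int \mathrm e^{-S/n}\,d\nu^{\otimes(n-1)}\le Y\Big(\sum_{i\in\mathbb Z}\mathrm e^{-(|i|-1)/n^2}\Big)^{n-2}\le Y(Kn^2)^n .$$
Hence $Z\Pr_\phi(A)\le2^{\binom n2}Y\exp(-(1-2/n)\lambda+O(n\log n))$, which gives (7). Taking $A=\mathfrak{Met}$ and $\lambda=\Lambda-Kn^{3/2}$ gives the upper bound on $Z$. ∎

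### 4.2. Hubs and Chaining

Call a merge *chaining* if it joins a single point to a cluster of at least two points. The constants in the following theorem do not depend on $\phi$.

**Theorem 4.2.** *Let $d$ be drawn from $\Pr_\phi$, let $T^w$ be its MST, and let $\varepsilon\in(0,1)$. With probability at least $1-\exp(-n^{3/2})$, all of the following hold.*

*(a) There are $\sqrt{n/2}\,\big(1+O(1/\sqrt{\log n})\big)$ hubs, and*
$$\sum_{a\text{ hub}}\big|m_a-\sqrt{2n}\big|\le\frac{Kn}{\sqrt{\log n}} .$$

*(b) The merge heights satisfy $\sum_{e\in T}|\log(w_e/\bar h)|\le K\sqrt n\log n$.*

*(c) All but $K\sqrt n\log n$ of the merges are chaining.*

*(d) One can delete at most $K\varepsilon^{-2}\sqrt n\log n$ points so that all remaining distances, and hence all merge heights of the remaining space, are at least $(2-\varepsilon)\bar h$.*

*Moreover, for $j\ge K\sqrt n\log n$, the probability that at least $j$ merges are not chaining is at most $\mathrm e^{-cnj}$.*

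Thus dendrograms in which a fixed positive fraction of the merges are not chaining have total prior mass $\mathrm e^{-\Omega(n^2)}$. No choice of $g$ or $\mu$ removes this bias.

*Proof.* By (7), for a large enough $K$ we have
$$\Delta(T^w)\le\Lambda+Kn^{3/2}\tag{9}$$
outside an event of probability $\frac12\exp(-n^{3/2})$. Assume (9). Lemma 2.2 gives (b) and $I\le K\sqrt n\log n$.

Proposition 3.2 gives $\sum_a\chi(m_a)\le Kn^{3/2}/\log n$. At most $\sqrt n$ hubs have $m_a\ge\sqrt n$, and each of the others has $\chi(m_a)\ge n/12$. So there are at most $2\sqrt n$ hubs. Now (6) and the Cauchy–Schwarz inequality give the displayed bound in (a). The number of hubs follows, since $\sum_am_a=n-O(n/\log^2n)$.

The merge along the edge $xx^*$ of a leaf is chaining unless that edge is the lightest one at $x^*$. Only $I-1$ edges do not end at a leaf. So fewer than $2I$ merges are not chaining, which proves (c). The final assertion of the theorem follows from this count, the bound $\Delta\ge cn(I-2)$, and (7).

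For (d), fix any $T^w$ satisfying (9) and rescale so that $\bar h=1$. It has at least $n/2$ regular leaves. Put $\delta=\varepsilon/3$, and call a pair of regular leaves *short* if $d_{xy}\le w_x+w_y-\delta$. We bound the volume of the part of $C(T^w)$ in which $s$ given disjoint pairs are short.

Let $G$ consist of all other pairs of regular leaves, and fix the coordinates outside $G$. For each regular leaf $z$, at least $s-1$ of the given pairs $xy$ avoid $z$. Each of these imposes $|d_{xz}-d_{yz}|\le w_x+w_y-\delta$. This removes a corner of area $\delta^2/2$ from a rectangle of area $4w_xw_y\le16$. Thus $\theta_z\le(1-\delta^2/32)^{s-1}$. By (3) and Lemma 2.1(c), the volume in question is at most
$$\Pi(w)\exp\big(-\delta^2(s-1)n/128\big).$$

Take $s=1+\lceil256\,\delta^{-2}\sqrt n\log n\rceil$ and sum over the at most $n^n$ choices of pairs. Then (7) applies with $\lambda=n^{3/2}\log n$. So the probability that (9) holds and $s$ disjoint short pairs exist is at most $\frac12\exp(-n^{3/2})$.

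Outside this event, delete the points of a maximal family of disjoint short pairs, the internal vertices, and the leaves with $w_x\notin[1-\delta,2]$. By (b), there are $O(\delta^{-1}\sqrt n\log n)$ such leaves. Every remaining distance exceeds $2(1-\delta)-\delta=2-\varepsilon$. ∎

### 4.3. Uniform Distributions

Let $\Theta'$ be the set of metrics whose MST has total weight at most $n-1$.

**Corollary 4.3.** *Both $\Theta$ and $\Theta'$ have volume $2^{\binom n2}\exp(-\Lambda+O(n^{3/2}))$, and Theorem 4.2 holds for the uniform distribution on either set. Parts (a) and (d) also hold for the uniform distribution on the fiber over $u\equiv1$.*

*Proof.* For $\Theta$, take $\phi=\mathbf 1_{(0,1]}$. Then $\nu$ has mass $2/n$ and $\nu_{-1}\ge c/n$, so $\log Y=O(n\log n)$.

For $\Theta'$, take $\phi(t)=\mathrm e^{-nt/2}$ and put $D=\binom n2$. By homogeneity, $Z=D!\,D^{-D}\,\mathrm{Vol}\,\Theta'$, and $\Pr_\phi$ agrees with the uniform distribution on $\Theta'$ on scale-invariant events. Both $\nu_0$ and the mass of $\nu$ are $\exp(-n/2+O(\log n))$. Hence $\log Y=-D+O(n\log n)$, and Stirling's formula gives the volume.

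For the fiber, (7) follows from Theorem 3.3 by summing over trees, and the proof of Theorem 4.2 applies. ∎

We also obtain a lower tail estimate in the setting of [5].

**Corollary 4.4.** *If $d$ is uniform on $\mathcal M$ and $0<t\le\frac12$, then*
$$\Pr\big(\mathfrak{sl}(d)_{xy}\le t\text{ for all }x,y\big)=(2t)^{\binom n2}\exp\big(-\Lambda+O(n^{3/2})\big).$$

*Proof.* The event is $\mathcal M\cap t\Theta$. The lower bound on $\mathrm{Vol}\,\Theta$ used only metrics with MST $T_*$. These have diameter at most $4$, so after scaling by $t$ they lie in $\mathcal M$. Now divide by $\mathrm{Vol}\,\mathcal M$ and use (2). ∎

## 5. Conclusion

The priors (1) are constant on each fiber of SLHC, but the fibers and their pieces have very unequal volumes. This inequality of volumes, rather than the choice of energy, determines the shape of a typical sample. It produces about $\sqrt{n/2}$ hubs and an almost completely chained dendrogram. The integrated likelihood of [1] divides by the volume of the fiber. A Bayesian procedure that uses (1), or Lebesgue measure on $\Theta$, as its prior keeps that factor, and with it the bias toward chaining.

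Our results are asymptotic, and the relative error $1/\sqrt{\log n}$ in Theorem 4.2(a) decays slowly. We have not determined the term of order $n^{3/2}$ in the volume, nor whether the logarithms in parts (b)–(d) are needed. We also leave open whether almost all distances are at most $(4+o(1))\bar h$, as they are in the construction of Section 3.1 with equal weights.

## Appendix A. Proofs of the Auxiliary Bounds

### A.1. Proof of Lemma 2.1

Part (a) holds because $|J_p|\le2\min(w_e,w_f)$, with $|J_p|=\min(w_e,w_f)$ when $|p|=2$. For (b), note that
$$|J_p|=\big(w_e+w_f-\max\{|d_q-d_{q'}|,\,|w_e-w_f|\}\big)_+ .$$
When $w_e/w_f\in[\frac14,4]$, we have $w_e+w_f-r_p=(\sqrt{w_e}-\sqrt{w_f})^2\le\frac13|w_e-w_f|$. Hence $|J_p|\le(r_p-\frac23|d_q-d_{q'}|)_+$, which gives (b). For (c), integrate the coordinates in order of decreasing $|p|$. ∎

### A.2. Proof of Lemma 2.2

Integrating in order of decreasing $|p|$ and using Lemma 2.1(a) gives $\Delta\ge S/2$. It also gives the degree bound, since there are $\sum_v\binom{\deg v}2$ chords with $|p|=2$. For every $e$, at least $(n-1)/2$ edges $f$ satisfy $|\log(w_e/w_f)|\ge|\log(w_e/\bar h)|$. This gives the lower bound on $S$.

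It remains to prove $\Delta\ge cn(I-2)$. Form a graph on the chords in which each $p$ with $|p|\ge3$ contributes the edge $qq'$. Adjacent chords have equal length. A chord with an internal endpoint can be prolonged, so it is not isolated. There are at least $(I-2)(n-1)/2$ such chords.

Order the chords by increasing length, in such a way that every chord except the first of its component has an earlier neighbor. For each of these chords $q$, choose an earlier neighbor $q'$, and let $p(q)$ be the chord contributing the edge $qq'$. Call such a $q$ a *test*. There are at least $(I-2)(n-1)/4$ tests, and $q\mapsto p(q)$ is injective.

Draw the $d_p$ in this order, each uniformly from $J_p$, putting $d_p=0$ if $|J_p|=0$. By Fubini's theorem and $\rho_p\le1$,
$$\mathrm e^{-\Delta}\le\mathbb E\prod_p\rho_p\le\mathbb E\prod_{q\text{ test}}\sqrt{\rho_q\,\rho_{p(q)}} .$$
The factor belonging to $q$ is known as soon as $d_q$ is drawn. It therefore suffices to show that its conditional mean, given the earlier coordinates, is at most $1-c$.

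Write $p=p(q)$. If $\rho_q\le\frac12$, or the end weights of $p$ differ by a factor greater than $4$, then the factor is at most $2^{-1/2}$. Otherwise both $q$ and $p$ have end weights within a factor $4$ of each other. They share an end edge, so $r_p\le4r_q\le8|J_q|$. With probability at least $\frac12$ we have $|d_q-d_{q'}|\ge|J_q|/4\ge r_p/32$, and then $\rho_p\le \mathrm e^{-1/48}$ by Lemma 2.1(b). ∎

### A.3. A Bound for Independent Coordinates

**Lemma A.1.** *Consider at most $m$ independent variables $\xi_x$, each uniform on an interval of length $2w_x$, where $w_x\in[\frac12,2]$. Let $\epsilon_{xy}=\epsilon_{yx}\ge0$. The probability that $|\xi_x-\xi_y|\le w_x+w_y-\epsilon_{xy}$ for all pairs with $\epsilon_{xy}>0$ is at most*
$$16\exp\Big(-\frac1{8m}\sum_{\{x,y\}}\epsilon_{xy}\Big).$$

*Proof.* The constraints define a convex set symmetric about the origin. By Anderson's theorem [11], the volume of the intersection of such a set with a translate of a box is largest when the box is centered. So assume that $\xi_x\in[-w_x,w_x]$. The constraints with $\epsilon_{xy}=0$ then hold automatically.

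Put $U_x=w_x-\xi_x$ and $U'_x=w_x+\xi_x$. Each has density at most $1$, and is at least $t$ with probability at most $\mathrm e^{-t/4}$, for every real $t$. Let
$$\bar\epsilon_x=\frac1m\sum_{y\ne x}\epsilon_{xy},\qquad\sigma=\sum_x\bar\epsilon_x,\qquad s=\frac\sigma{2m}.$$
The probability that $U_x>\bar\epsilon_x-s$ for every $x$ is at most $\mathrm e^{-\sigma/8}$.

For a given $x$, the event $U_x\le\bar\epsilon_x-s$ has probability at most $\bar\epsilon_x$. Given such a value of $U_x$, the constraints force $U'_y\ge\epsilon_{xy}-U_x$ for all $y\ne x$. This has probability at most $\exp(-m(\bar\epsilon_x-U_x)/4)\le \mathrm e^{-\sigma/8}$. The total is at most $(1+\sigma)\mathrm e^{-\sigma/8}\le16\,\mathrm e^{-\sigma/16}$. ∎

## Appendix B. Proof of Proposition 3.2

We integrate the coordinates in stages and recover both terms of (5). Edges between internal vertices may be very light, so that several hubs act as one. For this reason the two terms are balanced separately at each scale $t$.

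### B.1. Ordering the Hubs and Leaves

Rescale so that $\bar h=1$. By Lemma 2.2, all degrees are at most $n^{4/5}$. Moreover, both $I$ and the number of weights outside $[\frac12,2]$ are $O(\sqrt n\log n)$.

Let $k\le I$ now be the number of hubs. Let $F_a$ be the set of regular leaves at the hub $a$, and put $L=\bigcup_aF_a$ and $\ell=|L|$. At most $I\sqrt n/\log^3n$ regular leaves lie outside $L$. Hence $n-\ell=O(n/\log^2n)$, which is the first assertion.

The complement $X$ of $L$ spans a subtree $T_X$. Let $E(t)$ be the number of edges of $T_X$ of weight at most $t$. Call the components they form on $X$ the *$t$-clusters*, and let $P(t)$ be the number of $t$-clusters containing a hub. For $t<\frac12$, both $E(t)$ and $P(t)$ are $O(\sqrt n\log n)$.

We order the hubs greedily, using a packing argument familiar from the analysis of tour heuristics [12]. Begin with $k$ one-point paths, and repeatedly join the two closest endpoints of distinct paths, with distances measured by $\omega=\omega(T^w)$. This produces a sequence $a_1,\dots,a_k$ with *gaps* $\omega_{a_ia_{i+1}}$. Cutting it at all gaps larger than $t$ leaves $R(t)$ pieces, called *$t$-runs*. We claim that
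$$k-E(t)\le P(t)\le R(t)\le P(t)+\frac2t\sum_{e\in T_X:\ w_e\le t}w_e.\tag{B1}$$

A cluster with $j$ hubs has at least $j-1$ edges, and each run lies in one cluster. This gives the first two inequalities. For the third, the joins are made in nondecreasing order of length, so the $t$-runs are the paths present once no join of length at most $t$ is available. One endpoint from each run then gives $R(t)$ hubs at mutual distances greater than $t$. If a cluster contains $j\ge2$ of these, a closed walk using each of its edges twice shows that $jt$ is at most twice its total weight. Summing over clusters proves (B1).

Label the leaves in $L$ by $1,\dots,\ell$, listing $F_{a_1}$ first, then $F_{a_2}$, and so on. Put $M=\lceil2\sqrt n\,\rceil$. A pair $xy$ in $L$ is *near* if $|x-y|\le M$, and *far* otherwise. Distinct hubs $a,b$ are *separated*, written $a\perp b$, if all pairs in $F_a\times F_b$ are far. The degree bound gives
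$$\sum_{b\not\perp a}m_b\le3n^{4/5}+2M\le4n^{4/5}\quad\text{for every hub }a.\tag{B2}$$

### B.2. Far Pairs

Fix all coordinates except the far ones, and let $B$ be the resulting section of $C(T^w)$. We bound $\beta:=\mathrm{Vol}\,B\big/\prod_{p\text{ far}}r_p$ in two ways.

First, $\beta\le\prod_{p\text{ far}}\rho_p$. Since $r_p\le4$ for pairs in $L$, Lemma 2.1 gives
$$\beta\le\exp\Big(-\frac1{12}\sum_b\sum_{a\perp b}\ \sum_{x\in F_a,\,y\in F_b}|d_{ay}-d_{xb}|\Big),$$
where each pair of separated hubs is counted twice. For $z\in F_b$, put
$$A_b(z):=\sum_{y\in F_b}\sum_{a\perp b}m_a\,|d_{ay}-d_{az}| .$$
Sum the inequality $|d_{ay}-d_{az}|\le|d_{ay}-d_{xb}|+|d_{az}-d_{xb}|$ over $a\perp b$, $x\in F_a$ and $y\in F_b$, and average over $z\in F_b$. This yields
$$\beta\le\exp\Big(-\frac1{24}\sum_b\min_{z\in F_b}A_b(z)\Big).\tag{B3}$$

Second, we apply (3) to the set of far pairs. Put $\epsilon_{xy}=(w_x+w_y-d_{xy})_+$ for near pairs, and $\epsilon_{xy}=0$ for far pairs. Every point of $B_z$ satisfies $|d_{xz}-d_{yz}|\le d_{xy}$ for each near pair $xy$ whose members are both far from $z$.

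Every near pair lies in one of the windows $\{jM+1,\dots,(j+2)M\}$, $j\ge0$, and at most $\sqrt n$ of these meet $L$. Windows with even $j$ are disjoint, as are those with odd $j$. Apply Lemma A.1 with $m=2M$ to the leaves far from $z$ in each window. Multiplying over the even windows bounds $\theta_z$, and so does multiplying over the odd ones. The geometric mean of the two bounds gives
$$\theta_z\le4^{\sqrt n}\exp\Big(-\frac1{32M}\sum\epsilon_{xy}\Big),$$
where the sum is over near pairs whose members are both far from $z$. Each near pair occurs for at least $\ell-3M-1\ge n/2$ values of $z$. Therefore
$$\beta\le\exp\Big(Kn^{3/2}-c\sqrt n\sum_{xy\text{ near}}\epsilon_{xy}\Big).\tag{B4}$$

Taking the geometric mean of (B3) and (B4),
$$\beta\le \mathrm e^{Kn^{3/2}}\prod_{xy\text{ near}}\mathrm e^{-c\sqrt n\,\epsilon_{xy}}\ \prod_b\sum_{z\in F_b}\mathrm e^{-A_b(z)/48}.\tag{B5}$$

### B.3. Near Pairs

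We next integrate (B5) over the near coordinates, which do not appear in the $A_b(z)$. Let $p=xy$ be near, with $x\in F_{a_i}$, $y\in F_{a_j}$ and $i\le j$. Let $\gamma_p$ be the largest gap between $a_i$ and $a_j$, with $\gamma_p=0$ if $i=j$. The coordinate $d_p$ lies in $J_p$ and is at most $w_x+w_y+(j-i)\gamma_p$. Since $r_p\ge1$, the integral over this range satisfies
$$\frac1{r_p}\int \mathrm e^{-c\sqrt n\,\epsilon_p}\,\mathrm dd_p\le\min\Big\{1,\ (j-i)\gamma_p+\frac K{\sqrt n}\Big\}\le K\mathrm e^{\,j-i}\exp\Big(-\int_{n^{-1/2}}^1\mathbf 1[\gamma_p\le t]\,\frac{dt}t\Big).$$

There are at most $Mn$ near pairs. Each gap is straddled by at most $M^2$ of them, so $\sum_p(j-i)\le M^2k$. Let $N(t)$ count the near pairs whose hubs lie in the same $t$-run. Relative to $\prod_{p\text{ near}}r_p$, this stage contributes a factor of at most
$$\exp\Big(Kn^{3/2}+Knk-\int_{n^{-1/2}}^1N(t)\,\frac{dt}t\Big).\tag{B6}$$

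### B.4. The Remaining Coordinates

Keep the coordinates inside $X$ fixed. For $y\in F_b$, write $\xi_v=d_{vy}$ for $v\in X$. Then $\xi_b=w_y$, and
$$|\xi_v-\xi_{v'}|\le w_{vv'}\quad(vv'\in T_X),\qquad|\xi_v-d_{vb}|\le w_y\quad(v\ne b).$$
Let $P_b(t)$ count the $t$-clusters that avoid $b$ and contain a hub $a\perp b$ with $48/m_a\le t$. We claim that, for any numbers $\zeta_a$, the integral over these constraints satisfies
$$\int\exp\Big(-\sum_{a\perp b}\frac{m_a}{48}|\xi_a-\zeta_a|\Big)d\xi\le\prod_{v\in X\setminus\{b\}}r_{vy}\cdot\exp\Big(-\int_0^{w_y}\big(\tfrac12E(t)+P_b(t)\big)\frac{dt}t\Big).\tag{B7}$$

To prove this, form a multigraph on $X$ with three kinds of edges:

- the edges $e$ of $T_X$, with lengths $w_e$;
- an edge $vb$ of length $w_y$ for each $v\ne b$;
- an edge $ab$ of length $48/m_a$ for each hub $a\perp b$.

Each edge corresponds to one constraint or one exponential factor. Choose an MST of this multigraph and root it at $b$. Keep only the constraints and factors belonging to its edges, and integrate from its leaves toward the root. Each edge contributes twice its length.

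All edges of this MST have length at most $w_y$. For each $t$, at least $E(t)+P_b(t)$ of them have length at most $t$, because the multigraph contains a forest of that many such edges. So the logarithm of the integral is at most
$$(|X|-1)\log(2w_y)-\int_0^{w_y}\big(E(t)+P_b(t)\big)\frac{dt}t .$$
On the other hand,
$$\sum_{v\in X\setminus\{b\}}\log r_{vy}=\sum_{e\in T_X}\log\big(2\sqrt{w_ew_y}\big)\ge(|X|-1)\log(2w_y)-\frac12\int_0^{w_y}E(t)\frac{dt}t .$$
This proves (B7). Without the exponential factors, the same argument bounds the integral by $\prod_vr_{vy}$.

Expand the last product in (B5) into $\prod_bm_b\le \mathrm e^n$ terms, each of which selects one $z\in F_b$ for every $b$. For each $y\in F_b\setminus\{z\}$, apply (B7) with $\zeta_a=d_{az}$. Then integrate the coordinates $d_{vz}$, $v\in X$. Finally, integrate the chords inside $X$ by Lemma 2.1(c). Together with (B6), and since $w_y\ge\frac12$, this gives
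$$\Delta\ge\int_{n^{-1/2}}^{1/2}\Big(N+\sum_b(m_b-1)\big(\tfrac12E+P_b\big)\Big)\frac{dt}t-Kn^{3/2}-Knk.\tag{B8}$$

### B.5. Summing over Scales

Let $U(t)$ count the hubs with $m_a<48/t$. Then $P_b(t)\ge P(t)-\#\{a:a\not\perp b\}-U(t)$. By (B2) and the estimates at the start of B.1, for $t<\frac12$,
$$\sum_b(m_b-1)\big(\tfrac12E+P_b\big)\ge(\ell-k)\big(\tfrac12E+P\big)-4kn^{4/5}-nU\ge n\big(\tfrac12E+P-U\big)-\frac{Kn^{3/2}}{\log n}.$$
Put $W=n\sum_a\big(1+\log_+(\sqrt n/m_a)\big)$, where $\log_+=\max(\log,0)$. Both $nk$ and $n\int_{n^{-1/2}}^{1/2}U\,dt/t$ are at most $KW$. So (B8) becomes
$$\Delta\ge\int_{n^{-1/2}}^{1/2}\Big(N+nP+\frac n2E\Big)\frac{dt}t-Kn^{3/2}-KW .$$

Let $t_0=\mathrm e^{-5}$. By the last inequality of (B1),
$$\int_0^{t_0}n(R-P)\frac{dt}t\le2nE(t_0)\le\int_{t_0}^{1/2}\frac n2E\,\frac{dt}t .$$
We may therefore replace $P$ by $R$ at the price of shortening the range of integration:
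$$\Delta\ge\int_{n^{-1/2}}^{t_0}\Big(N+nR+\frac n2E\Big)\frac{dt}t-Kn^{3/2}-KW.\tag{B9}$$

Fix $t$, and let $\mu_1,\dots,\mu_R$ be the numbers of leaves of $L$ carried by the $t$-runs. A block of $m$ consecutive leaves contains
$$\sum_{j=0}^{m-1}\min(j,M)\ge\chi(m)-n+(\sqrt{2n}-1)m$$
near pairs. Hence $N+nR\ge(\sqrt{2n}-1)\ell+\sum_i\chi(\mu_i)$.

The function $\chi-n$ is convex and vanishes at $0$, so it is superadditive. Using also $\chi\ge0$ and (B1),
$$\sum_i\chi(\mu_i)\ge\frac12\sum_i\chi(\mu_i)\ge\frac12\sum_a\chi(m_a)-\frac n2(k-R)\ge\frac12\sum_a\chi(m_a)-\frac n2E .$$
So the bracket in (B9) is at least $(\sqrt{2n}-1)\ell+\frac12\sum_a\chi(m_a)$ at every scale. The range of integration has logarithmic length $\frac12\log n-5$, and $\ell=n-O(n/\log^2n)$. Thus
$$\Delta\ge\Lambda+\Big(\frac{\log n}4-\frac52\Big)\sum_a\chi(m_a)-Kn^{3/2}-KW .$$

It remains to absorb $W$. The hubs with $m_a\ge\sqrt n$ contribute at most $n^{3/2}$ to it. Each other hub contributes $O(n\log\log n)$, because $m_a\ge\sqrt n/\log^3n$, and has $\chi(m_a)\ge n/12$. Hence $W\le n^{3/2}+K(\log\log n)\sum_a\chi(m_a)$, and the proposition follows for large $n$. ∎
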